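# On the price of explainability for $k$-centers on data of low intrinsic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For the $k$-centers problem in $\mathbb R^d$, requiring the clusters to be the leaves of an axis-aligned decision tree costs a factor of $O(\sqrt d\,k^{1-1/d})$ [Laber and Murtinho, ICML 21]. The parameter $d$ occurs twice in this bound. We ask whether it stands for the number of features or for the dimension of the data, and we determine the price, up to constant factors, when the two differ.

For data of fixed Assouad dimension $m\ge1$, the price is $\Theta(k^{1-1/m})$ if $m<2$, it is $\Theta(\sqrt k\log d)$ if $m=2$, and it is $\Theta(d^{1/2-1/m}k^{1-1/m})$ if $m>2$. We also give tight bounds for data on a smooth $m$-dimensional patch. There, the number of features starts to matter at $m=4$.

## 1 Introduction

A clustering is easy to explain if membership in each cluster is decided by comparing single features with thresholds. Dasgupta, Frost, Moshkovitz and Rashtchian [5] formalized this with decision trees that have $k$ leaves, and asked how much quality is lost. For $k$-centers, Laber and Murtinho [14] showed that the loss is a factor of $O(\sqrt d\,k^{1-1/d})$, and that this is tight for constant $d$.

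Their algorithm applies cuts that split no optimal cluster for as long as such cuts exist. It then lays a grid over the remaining points, which saves a factor of $k^{1/d}$. With $\log k$ or more features the saving disappears, and the guarantee becomes $O(\sqrt d\,k)$, even if all the points lie on a curve.

Datasets with many features often have few degrees of freedom. The usual way to exploit this is to project or rotate the data, but then the cuts no longer refer to single features. Here we determine how much a tree gains from low intrinsic dimension when it must use the original features.

### 1.1 Problem definition

All norms are Euclidean. An instance is a finite set $\mathcal X\subset\mathbb R^d$ with more than $k\ge2$ points. A solution partitions $\mathcal X$ into at most $k$ clusters and gives each a representative in $\mathbb R^d$. Its cost is the largest distance from a point to its representative.

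A *cut* $(i,\theta)$ separates the points with $x_i\le\theta$ from those with $x_i>\theta$. A solution is *explainable* if its partition is induced by a binary tree of cuts with at most $k$ leaves. Let $OPT_{exp}$ and $OPT$ be the optimal explainable and unrestricted costs. The *price of explainability* of a class of instances is the supremum of $OPT_{exp}/OPT$ over the class.

Let $\operatorname{diam}Z$ and $\operatorname{sep}Z$ be the largest and smallest distances between distinct points of $Z$. For reals $A,m\ge1$, a set is *$(A,m)$-homogeneous* if each of its finite subsets $Z$ with at least two points satisfies
$$|Z|\le A\left(\frac{\operatorname{diam}Z}{\operatorname{sep}Z}\right)^m .$$
This is the condition that defines the Assouad dimension [1]. It holds with $A=3^m$ in an $m$-dimensional affine subspace, and with $A=4^m$ for sets of doubling dimension $m$.

We study the prices of three classes.

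* $\rho_{rep}$: some optimal solution has an $(A,m)$-homogeneous set of representatives. The clusters may have any shape.
* $\rho_{data}$: the set $\mathcal X$ is $(A,m)$-homogeneous.
* $\rho_{smooth}$: $m$ is an integer and $\mathcal X\subset f([0,1]^m)$ for an *$L$-smooth patch* $f$. This is a $C^2$ map with $\|s-t\|/L\le\|f(s)-f(t)\|\le L\|s-t\|$ whose second partial derivatives have norm at most $L$.

The parameters $m$, $A$ and $L$ are fixed. Hidden constants may depend on them, but never on $k$, $d$ or $|\mathcal X|$. We make no attempt to optimize these constants.

### 1.2 Our contributions

We determine all three prices. First, we show that $\rho_{rep}\in\Theta(\sqrt d\,k^{1-1/m})$ and
$$
\rho_{data}\in\begin{cases}
\Theta(k^{1-1/m}), & \text{if } 1\le m<2,\\
\Theta(\sqrt k\,\log d), & \text{if } m=2,\\
\Theta(d^{1/2-1/m}\,k^{1-1/m}), & \text{if } m>2.
\end{cases}
$$
Thus the two occurrences of $d$ in the bound of [14] have different meanings. The exponent of $k$ reflects only the dimension of the set of representatives. The factor $\sqrt d$ comes from the shape of the clusters, and low Assouad dimension removes it entirely only when $m<2$. For $m=1$ the price is constant, whereas the best earlier guarantee is $O(\sqrt d\,k)$ once $d\ge\log k$.

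Next, we show that smoothness moves the threshold from two to four:
$$
\rho_{smooth}\in\begin{cases}
\Theta(k^{1-1/m}), & \text{if } m\le3,\\
\Theta(k^{3/4}+k^{1/4}\log^{1/4}d), & \text{if } m=4,\\
\Theta(k^{1-1/m}+k^{1/2-1/m}d^{1/4-1/m}), & \text{if } m\ge5.
\end{cases}
$$

The upper bounds hold for all $A$ and $L$. The lower bounds hold for every $k\ge2$ once $A$, $L$ and $d$ exceed constants that depend only on $m$.

The main tool is a replacement for the grid (Proposition 1). Given $s$ clusters, it uses at most $s$ leaves and reduces the diameter by a factor of order $s^{1/m}$, down to the size of the clusters' bounding boxes. It loses nothing in $d$ and no logarithm in $s$.

### 1.3 Related work

The closest work is [14]. We reuse its clean cuts, its strategy of proving lower bounds with distant clusters that admit no clean cut, and, in Section 3, its set of centers. Esfandiari, Mirrokni and Narayanan [8] proved a lower bound of $\Omega(\sqrt d\,k)$ for $d=\Omega(\log k)$, so in that range the bound of [14] cannot be improved without assumptions on the data. Hardness and tree depth for explainable $k$-centers are studied in [13] and [6].

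For $k$-medians and $k$-means, see [5, 8, 9, 11]. The low-dimensional bounds in [3, 8, 14] are in terms of the number of features. Our random cuts weight coordinates by squared lengths, as is common for $k$-means [8, 9]. Letting a cluster continue into both children of a node, while controlling the number of copies, resembles the bicriteria algorithm of Makarychev and Shan [15]. That algorithm uses more than $k$ leaves and loses polylogarithmic factors.

Intrinsic dimension is a classical topic for partition trees. Dasgupta and Freund [4] gave a set of doubling dimension $O(\log d)$ on which axis-aligned trees need $d$ levels to halve the diameter, and showed that random directions avoid this. Vempala [17] obtained adaptivity from a random rotation. Scott and Nowak [16] showed that dyadic classification trees adapt to manifolds in a fixed ambient space. These works do not compare a tree with the optimal clustering of the same size.

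## 2 Sets of low Assouad dimension

In this section $d\ge2$ and
$$\beta=\sum_{j=1}^{\lfloor\log_2 d\rfloor}2^{j(1/2-1/m)} .$$
This is $\Theta(1)$ for $m<2$, $\Theta(\log d)$ for $m=2$, and $\Theta(d^{1/2-1/m})$ for $m>2$.

A *group* is a nonempty finite subset $C$ of $\mathbb R^d$. Its *$i$-th interval* is the smallest closed interval containing the $i$-th coordinates of its points. We write $\operatorname{box}(C)$ for the norm of the vector of lengths of these intervals, that is, the diagonal of the bounding box.

A cut *splits* a set if the set has points on both sides. A family of groups is *stuck* if, for every $i$, the union of their $i$-th intervals is connected. A family that is not stuck has a *clean cut*, which separates two of its groups and splits none.

### 2.1 Lower bound

All our lower bounds use the following criterion.

**Lemma 1.** *Let $\mathcal X$ be the union of $k$ groups, with points of different groups at distance at least $\Delta>0$. If some family of two or more of these groups is stuck, then $OPT_{exp}\ge\Delta/2$.*

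*Proof.* In a tree of smaller cost, no leaf meets two groups. There are at most $k$ leaves, so each group lies in a single leaf. Take the node closest to the root that sends points of the stuck family to both children, and let $(i,\theta)$ be its cut. The whole family reaches this node. The union of the family's $i$-th intervals is an interval that contains $\theta$ and extends to its right. Hence $\theta\in[a,b)$ for the $i$-th interval $[a,b]$ of some group. That group is split, a contradiction. ∎

We also need some ways to certify homogeneity.

**Fact 1.**

(a) *Subsets of a line are $(2,m)$-homogeneous. The union of an $(A,m)$- and an $(A',m)$-homogeneous set is $(A+A',m)$-homogeneous.*

(b) *Let points $y^\sigma$ be indexed by the binary strings of a given length, and let $\ell>0$. Suppose that $\ell2^{-j/m}\le\|y^\sigma-y^\tau\|\le K\ell2^{-j/m}$ whenever $\sigma$ and $\tau$ first differ at position $j$. Then the points form a $(2K^m,m)$-homogeneous set.*

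(c) *If $S$ is $(A,m)$-homogeneous, $G$ is $(A',m)$-homogeneous and $\operatorname{sep}S\ge2\operatorname{diam}G$, then $S+G$ is $(3^mAA',m)$-homogeneous.*

*Proof.* Part (a) is immediate. For the others, take a subset $Z$ with diameter $D$ and separation $s$.

For (b), let $j$ and $j'$ be the smallest and largest positions at which two strings of $Z$ first differ. Then $|Z|\le2^{j'-j+1}$ and $D/s\ge2^{(j'-j)/m}/K$.

For (c), let $g=\operatorname{diam}G$ and $t=\max\{s,g\}$. We may assume that $Z$ meets at least two translates $c+G$, so $D\ge g$. The points $c$ whose translates meet $Z$ have pairwise distances at least $\max\{s-g,2g\}\ge2t/3$ and at most $2D$. So there are at most $A(3D/t)^m$ of them. Each translate contains at most $A'(t/s)^m$ points of $Z$. ∎

Let $\kappa=1/(1-2^{-1/m})$ and $w=2\lceil m\rceil$. Let $q$ be the smallest power of two with $q\ge w+3$. We first place the centers in $\mathbb R^q$. The construction combines cyclic shifts with the usual snowflake embedding of a Cantor set (cf. [1]).

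**Lemma 2.** *For every $k\ge2$ there are an integer $n=\Theta(k)$ and an $(O(1),m)$-homogeneous set $P\subset[0,n]^q$ such that $2\le|P|\le k$, $\operatorname{sep}P\ge n^{1-1/m}/3$, and every coordinate takes all the values $0,1,\dots,n$ on $P$. The constants depend only on $m$.*

*Proof.* If $k<2q$, take $n=1$ and let $P$ consist of the all-zeros and all-ones vectors. Otherwise, let $n=2^p$ be the largest power of two with $qn\le k$. For $\sigma\in\{0,1\}^p$ define
$$t(\sigma)=\sum_{j=1}^p\sigma_j2^{p-j},\qquad \varphi(\sigma)=\frac n2\sum_{j=1}^p\sigma_j2^{-j/m}\,e_{1+(j\bmod w)}\in\mathbb R^w,$$
and let $y^\sigma=(t(\sigma),n,n,\varphi(\sigma),0,\dots,0)\in\mathbb R^q$. The set $P$ consists of all $q$ cyclic shifts of all these vectors. Every coordinate takes the required values. Since $2^{-w/m}\le1/4$, the entries of $\varphi$ lie in $[0,2n/3]$.

Suppose that $\sigma$ and $\tau$ first differ at position $j$. Then entry $1+(j\bmod w)$ of $\varphi$ differs by at least $\frac n2 2^{-j/m}(1-\frac13)$, and $|t(\sigma)-t(\tau)|\le2n2^{-j}$. Therefore
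$$\tfrac n3\,2^{-j/m}\le\|y^\sigma-y^\tau\|\le(2+\kappa)\,n\,2^{-j/m}.$$
Homogeneity follows from Fact 1(a) and (b). The separation bound follows for vectors with the same shift.

For different shifts, number the positions from $0$, modulo $q$. A vector shifted by $s$ equals $n$ at positions $s+1$ and $s+2$, and is at most $2n/3$ outside $\{s,s+1,s+2\}$. If it is at distance less than $n/3$ from an unshifted vector, then $\{1,2\}\subseteq\{s,s+1,s+2\}$ and $\{s+1,s+2\}\subseteq\{0,1,2\}$. As $q\ge8$, this forces $s=0$. ∎

Next we build a cluster of dimension $m$ with a large bounding box. Assume $d\ge q$, and let $d'=2^h$ be the largest power of two not exceeding $d$. We work in $\mathbb R^{d'}$ and set the other coordinates to zero.

**Lemma 3.** *There is an $(O(1),m)$-homogeneous group $G\subset\mathbb R^{d'}$, contained in the ball of radius $\kappa\sqrt{d'}/\beta$ around the origin, all of whose intervals equal $[0,1]$. The constant depends only on $m$.*

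*Proof.* Index the coordinates by $\{0,1\}^h$. Let $B_j(\sigma)$ be the set of strings that share their first $j$ digits with $\sigma$. Let $G$ consist of the origin and the points
$$g^\sigma=\frac1\beta\sum_{j=1}^h2^{j(1/2-1/m)}\,\mathbf 1_{B_j(\sigma)},\qquad\sigma\in\{0,1\}^h .$$
All entries lie in $[0,1]$, and entry $\sigma$ of $g^\sigma$ equals $1$. The $j$-th term has norm $\ell2^{-j/m}$, where $\ell=\sqrt{d'}/\beta$. This gives the bound on the radius.

If $\sigma$ and $\tau$ first differ at position $j$, the terms before the $j$-th cancel in $g^\sigma-g^\tau$. The other terms of $g^\sigma$ and $g^\tau$ are nonnegative and supported in the disjoint sets $B_j(\sigma)$ and $B_j(\tau)$. Hence $\ell2^{-j/m}\le\|g^\sigma-g^\tau\|\le2\kappa\ell2^{-j/m}$, and Fact 1 applies. ∎

**Theorem 1.** *For every $m\ge1$ there is $A_0$ such that, for $A\ge A_0$, $d\ge q$ and $k\ge2$,*
$$\rho_{data}\in\Omega(\beta\,k^{1-1/m})\qquad\text{and}\qquad\rho_{rep}\in\Omega(\sqrt d\,k^{1-1/m}).$$

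*Proof.* Obtain $S\subset\mathbb R^{d'}$ from $P$ by repeating each coordinate $d'/q$ times. This multiplies all distances by $\sqrt{d'/q}$, so $\operatorname{sep}S=\Omega(\sqrt d\,k^{1-1/m})$.

For $\rho_{data}$, take $G$ from Lemma 3 and $R=\kappa\sqrt{d'}/\beta$. For $\rho_{rep}$, take $G=\{\pm e_1,\dots,\pm e_{d'}\}$ and $R=1$. In both cases it suffices to show that the price is at least $\operatorname{sep}S/(4R)$. Collinear instances show that the price is at least $1$, so we may assume $\operatorname{sep}S\ge4R$.

The instance consists of the groups $c+G$ for $c\in S$, together with $k-|S|$ singleton groups. The singletons lie on a line, at distance at least $\operatorname{sep}S$ from each other and from all other points. Then $OPT\le R$, and different groups are at distance at least $\operatorname{sep}S/2$.

For $i\le d'$, the $i$-th interval of $c+G$ contains $[c_i,c_i+1]$, and these subintervals have union $[0,n+1]$. So the groups $c+G$ form a stuck family, and Lemma 1 gives $OPT_{exp}\ge\operatorname{sep}S/4$.

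In the first case the instance is homogeneous by Fact 1. In the second case, a solution of cost less than $1$ can neither mix two groups nor keep a group $c+G$ whole, so it needs more than $k$ clusters. Thus $S$ and the singletons are optimal representatives, and they form a homogeneous set. ∎

### 2.2 Upper bound

An *$r$-net* of a set is a maximal subset with pairwise distances at least $r$. Every point of the set is within distance $r$ of the net. If the set is $(A,m)$-homogeneous with diameter at most $D$, and $r\le D$, then the net has at most $A(D/r)^m$ points.

We first show that the bounding box in Lemma 3 is as large as possible, up to a constant. The argument is chaining in the style of Dudley [7].

**Lemma 4.** *Every $(A,m)$-homogeneous group $C$ satisfies $\operatorname{box}(C)=O(\beta\operatorname{diam}C)$.*

*Proof.* Assume $\operatorname{diam}C=1$. Let $N_0=\{y\}$ for some $y\in C$. For $j\ge1$ let $N_j$ be a $2^{-j/m}$-net of $C$, so $|N_j|\le A2^j$. Join each point of $N_j$ to a nearest point of $N_{j-1}$. This gives at most $A2^j$ difference vectors, each of norm at most $2\cdot2^{-j/m}$.

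Let $v^j_i$ be the largest absolute value of coordinate $i$ among these vectors. Bounding the maximum either by a sum of squares or by the largest norm, we get
$$\|v^j\|\le2\cdot2^{-j/m}\sqrt{\min\{A2^j,d\}} .$$
Every $x\in C$ belongs to $N_j$ for large $j$, so $|x_i-y_i|\le\sum_jv^j_i$. Hence $\operatorname{box}(C)\le2\sum_j\|v^j\|$. The terms with $2^j\le d$ add up to $O(\beta)$. The others add up to $O(d^{1/2-1/m})$, which is also $O(\beta)$. ∎

The next proposition replaces the grid.

**Proposition 1.** *Let $C_1,\dots,C_s$ be groups with $\operatorname{box}(C_j)\le b$ whose union has diameter at most $\Delta$. Suppose that there are points $c^j\in C_j$ that form an $(A,m)$-homogeneous set. Then some tree with at most $s$ leaves partitions the union into sets of diameter $O(b+\Delta s^{-1/m})$.*

We prepare the proof with some notation and a lemma. Let
$$r=\max\{b,\;K\Delta s^{-1/m}\},$$
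where the constant $K$ will be fixed last. If $r\ge\Delta$ a single leaf suffices, so assume $r<\Delta$. Take an $r$-net of $\{c^1,\dots,c^s\}$ and call its points *anchors*. Their number $M$ satisfies
$$M\le s\qquad\text{and}\qquad M\le As/K^m. \tag{1}$$
The anchor of $C_j$ is an anchor $a$ nearest to $c^j$. It satisfies $\operatorname{box}(C_j\cup\{a\})\le b+r\le2r$.

A group is *present* at a node $u$ if one of its points reaches $u$. Let $n_a(u)$ be the number of present groups with anchor $a$, and let $n(u)=\sum_an_a(u)$. The anchor $a$ is *active* at $u$ if $n_a(u)>0$, whether or not $a$ itself reaches $u$. The *spread* of $u$ is the diameter of its set of active anchors.

For positive weights $\omega=(\omega_a)$, define the potential
$$\Phi_\omega(u)=\sum_a\omega_a\sqrt{n_a(u)} .$$
With unit weights, every nonempty leaf has potential at least $1$, while the root has potential at most $\sqrt{Ms}$. This is much less than $s$, and the difference will pay for the groups that we split.

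**Lemma 5.** *Let $\lambda=24^mA$ and $D\ge48r$, and let $\omega$ be any positive weights. A nonempty node $u$ of spread at most $D$ can be expanded into a subtree whose leaves are nonempty, have spread at most $D/2$, and satisfy*
$$\sum_{\text{leaves }v}\Phi_\omega(v)\le n(u)^{80\lambda^2\sqrt{r/D}}\;\Phi_\omega(u).$$

*Proof.* Two groups present at a node form a *bad pair* if their anchors are more than $D/2$ apart. We claim that every node $v$ with spread at most $D$ and $F\ge1$ bad pairs has a cut such that:

1. both children are nonempty, and each has at most $(1-\frac1{4\lambda^2})F$ bad pairs;
2. the potentials of the children add up to at most $(1+10\sqrt{r/D})\,\Phi_\omega(v)$.

Take a $(D/24)$-net of the anchors active at $v$. It has at most $\lambda$ points. Map each present group to a net point within $D/24$ of its anchor. Some two net points $y,z$ receive at least $F/\lambda^2$ bad pairs, which we call *selected*. Note that $\|y-z\|>D/2-D/12>D/3$.

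Choose coordinate $i$ with probability $(y_i-z_i)^2/\|y-z\|^2$, and choose $\theta$ uniformly between $y_i$ and $z_i$. This cut separates $y$ from $z$ almost surely. By the Cauchy–Schwarz inequality, a group $Y$ with interval lengths $\ell_i$ is split with probability at most
$$\sum_i\frac{|y_i-z_i|\,\ell_i}{\|y-z\|^2}\le\frac{3\operatorname{box}(Y)}D. \tag{2}$$

Consider a selected pair $C,C'$, mapped to $y$ and $z$. The sets $C\cup\{y\}$ and $C'\cup\{z\}$ have bounding boxes with diagonal at most $2r+D/24\le D/12$. By (2), with probability at least $1/2$ neither set is split. In that case $C$ and $C'$ go to different children, and the pair disappears. So the expected fraction of selected pairs that disappear in this way is at least $1/2$. The fraction is therefore at least $1/4$ with probability at least $1/3$, and then property 1 holds.

Now let $\xi_a$ be the number of present groups $C$ with anchor $a$ for which $C\cup\{a\}$ is split. The child on the side of $a$ has at most $n_a(v)$ present groups with anchor $a$, and the other child has at most $\xi_a$. The total potential thus grows by at most $\sum_a\omega_a\sqrt{\xi_a}$.

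By (2), $\mathbb E\,\xi_a\le6r\,n_a(v)/D$. By Jensen's inequality, $\mathbb E\sum_a\omega_a\sqrt{\xi_a}\le\sqrt{6r/D}\;\Phi_\omega(v)$. Since $4\sqrt6<10$, Markov's inequality shows that property 2 holds with probability at least $3/4$. As $1/3+3/4>1$, some cut has both properties. This proves the claim.

Starting at $u$, apply such cuts until no leaf has a bad pair. If $u$ has none, there is nothing to prove. Otherwise $u$ has at most $n(u)^2/2$ bad pairs, so property 1 bounds the depth of the subtree by
$$4\lambda^2\ln(n(u)^2/2)+1\le8\lambda^2\ln n(u).$$
By property 2, each level multiplies the total potential by at most $e^{10\sqrt{r/D}}$. ∎

The loss in Lemma 5 is a power of the number of groups at the node. Bounding this number by $s$ would cost a power of $s$. We use the weights to charge each anchor only for the groups near it.

*Proof of Proposition 1.* Let $D_j=2^jK_1r$ and $\eta_j=80\lambda^2\sqrt{r/D_j}$. Choose the constant $K_1\ge48$ so that $\sum_{j\ge1}\eta_j\le1/4$. Let $H\ge0$ be the least integer with $D_H\ge\Delta$. Let $\nu_j(a)\ge1$ be the number of groups, among all $s$, whose anchor is within distance $D_j$ of $a$. Define
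$$\omega^0_a=1,\qquad\omega^j_a=\prod_{i=1}^j\nu_i(a)^{\eta_i}.$$

The root has spread at most $D_H$. For $j=H,\dots,1$, expand every current leaf $u$ by Lemma 5, with $D=D_j$ and weights $\omega^{j-1}$. Since $u$ has spread at most $D_j$, every anchor active at $u$ satisfies $n(u)\le\nu_j(a)$. So the new leaves $v$ below $u$ satisfy
$$\sum_v\Phi_{\omega^{j-1}}(v)\le n(u)^{\eta_j}\,\Phi_{\omega^{j-1}}(u)\le\Phi_{\omega^j}(u).$$

Each final leaf has spread at most $D_0$, so its points have diameter at most $D_0+4r=O(r)$. It also has $\Phi_{\omega^0}\ge1$. Hence the number of leaves is at most
$$\Phi_{\omega^H}(\text{root})=\sum_an_a(\text{root})^{1/2}\prod_{j=1}^H\nu_j(a)^{\eta_j}. \tag{3}$$

We have $\sum_an_a(\text{root})=s$. At most $E_j=A(2^{j+1}K_1)^m$ anchors lie within distance $D_j$ of a given anchor, so $\sum_a\nu_j(a)\le E_js$. The exponents in (3) add up to at most $3/4$. Hölder's inequality for the average over the $M$ anchors, together with $M\le s$, bounds (3) by
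$$M\Big(\frac sM\Big)^{1/2}\prod_{j=1}^H\Big(\frac{E_js}M\Big)^{\eta_j}\le K_2\,s\Big(\frac Ms\Big)^{1/4},\qquad K_2=\prod_{j\ge1}E_j^{\eta_j}.$$
The product $K_2$ converges because $\eta_j$ decreases geometrically and $\ln E_j$ grows linearly. It does not depend on $K$. By (1), taking $K^m=AK_2^4$ gives at most $s$ leaves. ∎

Algorithm 1 combines the proposition with clean cuts.

> **Algorithm 1.** `Ex-Intrinsic`($\mathcal F$: family of groups)
>
> 1. If $\mathcal F$ has one group, return a leaf.
> 2. If $\mathcal F$ is not stuck, apply a clean cut and recurse on the two resulting families.
> 3. Otherwise, return the tree of Proposition 1 for $\mathcal F$.

**Proposition 2.** *Given at most $k$ groups as in Proposition 1, Algorithm 1 returns a tree with at most $k$ leaves, and the points at each leaf have diameter $O(b\,k^{1-1/m})$.*

*Proof.* Clean cuts partition the family, and a final subfamily of $s$ groups receives at most $s$ leaves. If this subfamily is stuck, the $i$-th interval of its union is no longer than the sum of the lengths of its $i$-th intervals. By the triangle inequality, the union has diameter at most $sb$. Apply Proposition 1 with $\Delta=sb$. ∎

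**Theorem 2.** *$\rho_{data}\in O(\beta\,k^{1-1/m})$ and $\rho_{rep}\in O(\sqrt d\,k^{1-1/m})$.*

*Proof.* For $\rho_{data}$, the groups are the optimal clusters, and $c^j$ is any point of the $j$-th cluster. Lemma 4 allows $b=O(\beta\cdot OPT)$.

For $\rho_{rep}$, take an optimal solution with homogeneous representatives $c^j$, and add each representative to its cluster. We may then take $b=2\sqrt d\cdot OPT$.

In both cases Proposition 2 gives the bound. ∎

The proof is constructive. A cut with properties 1 and 2 can be found by trying the $O(d|\mathcal X|)$ distinct cuts. For homogeneous data, the groups can come from Gonzalez's 2-approximation [10] instead of an optimal solution.

## 3 Smooth patches

In this section $m$ is an integer and $d\ge m$. Let $h$ be the largest integer with $m2^{mh}\le d$, and let
$$\gamma=\Big(\sum_{j=0}^h2^{(m-4)j}\Big)^{1/2}.$$
This is $\Theta(1)$ for $m\le3$, $\Theta(\sqrt{\log d})$ for $m=4$, and $\Theta(d^{1/2-2/m})$ for $m\ge5$. We prove that $\rho_{smooth}\in\Theta(k^{1-1/m}+k^{1/2-1/m}\sqrt\gamma)$.

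### 3.1 Lower bound

We start with a flat patch and add a small bump near each center.

The dyadic subcubes of $[0,1]^m$ with side $2^{-j}$ are said to have *level* $j$. We use $m2^{mh}$ coordinates, indexed by pairs $(\ell,Q)$ with $\ell\in\{1,\dots,m\}$ and $Q$ of level $h$. The other coordinates are zero. Let $\mu=2^{-mh/2}$. The linear map $\iota:\mathbb R^m\to\mathbb R^d$ given by $\iota(t)_{(\ell,Q)}=\mu t_\ell$ is an isometry. Let $t^Q$ be the center of $Q$.

**Lemma 6.** *There is a smooth map $g:\mathbb R^m\to\mathbb R^d$ that vanishes outside $(-1,2)^m$ and in the unused coordinates, and satisfies $g(t^Q)_{(\ell,Q)}=\mu\gamma$ for all $(\ell,Q)$. Its first and second partial derivatives have norms bounded by a constant that depends only on $m$.*

*Proof.* Fix a smooth function $\psi$ that equals $1$ on $[0,1]^m$ and vanishes outside $(-1,2)^m$. For a cube $Q=z+2^{-j}[0,1]^m$ of level $j\le h$, let $\psi_Q(t)=\psi(2^j(t-z))$. Let $u_Q$ be the vector with value $\mu2^{mj/2}$ at the coordinates $(\ell,Q')$ with $Q'\subseteq Q$, and zero elsewhere. For cubes of levels $j$ and $j'$,
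$$0\le\langle u_Q,u_{Q'}\rangle\le m\,2^{-m|j-j'|/2}.$$
Put $a_j=2^{(m-4)j/2}/\gamma$, so that $\sum_{j=0}^ha_j^2=1$, and define
$$g(t)=\sum_{j=0}^ha_j4^{-j}\sum_{Q\text{ of level }j}\psi_Q(t)\,u_Q .$$
Only the cubes that contain $Q$ contribute to coordinate $(\ell,Q)$. At $t^Q$ they contribute $\mu\sum_ja_j2^{(m-4)j/2}=\mu\gamma$.

At any point, a first or second partial derivative of $g$ is a linear combination of the vectors $u_Q$. It has $O(1)$ nonzero coefficients at level $j$, each of size $O(a_j)$. Its squared norm is therefore
$$O\Big(\sum_{j,j'}a_ja_{j'}2^{-m|j-j'|/2}\Big)=O\Big(\sum_ja_j^2\Big)=O(1).\qquad∎$$

For the centers we use the digit-shift construction of [14, Fact 1 and Lemma 1]. For every integer $B\ge3$, it gives $B^m$ points of $\mathbb R^m$, at pairwise distance at least $B^{m-1}/2$, on which each coordinate is a permutation of $0,\dots,B^m-1$.

**Theorem 3.** *For every integer $m\ge1$ there is $L_0$ such that, for $L\ge L_0$, $d\ge m$ and $k\ge2$,*
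$$\rho_{smooth}\in\Omega\big(k^{1-1/m}+k^{1/2-1/m}\sqrt\gamma\big).$$

*Proof.* If $k\ge3^m$, let $B=\lfloor k^{1/m}\rfloor$ and $n=B^m-1$, and let $P$ be the set above scaled by $1/n$. Otherwise let $n=1$ and $P=\{\mathbf 0,\mathbf 1\}$. In both cases $n=\Theta(k)$, $2\le|P|\le k$, and $\operatorname{sep}P\ge\delta$, where $\delta=k^{-1/m}/2$. Each coordinate takes exactly the values $0,1/n,\dots,1$ on $P$.

Let $r=\min\{1/n,(n\gamma)^{-1/2}\}$, so that $r+r^2\gamma\ge1/n$. The claimed bound is $\Omega(\delta/r)$. The price is at least $1$, so we may assume that $\delta/r$ exceeds a large constant. Define
$$f(t)=\iota(t)+r^2\sum_{c\in P}g\Big(\frac{t-c}r\Big),\qquad t\in[-1,4]^m .$$
The cubes $c+r[-1,2]^m$ are disjoint. Hence $f-\iota$ has first derivatives of norm $O(r)$ and second derivatives of norm $O(1)$. As $r$ is small, $f$ changes distances by a factor of at most $2$. So $t\mapsto f(5t-\mathbf 1)/5$ is an $L_0$-smooth patch for a constant $L_0$. Scaling does not affect the price, so we may place the instance on $f$.

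For each $c\in P$, form the group consisting of $f(c-r\mathbf 1)$ and the points $f(c+rt^Q)$ for $Q$ of level $h$. Add $k-|P|$ singleton groups $f(t)$, with $t$ on a grid of spacing at least $\delta$ in $[3,4]^m$. Then $OPT=O(r)$, and different groups are at distance $\Omega(\delta)$.

In coordinate $(\ell,Q)$, the interval of the group of $c$ contains $\mu\cdot[c_\ell-r,\;c_\ell+r^2\gamma]$. These subintervals have length at least $\mu/n$, so their union is connected. The groups of the points of $P$ are therefore stuck, and Lemma 1 gives $OPT_{exp}=\Omega(\delta)$. ∎

### 3.2 Upper bound

The next lemma plays the role of Lemma 4. Its proof uses averaged Taylor polynomials [2, Chapter 4] and the standard splitting of a potential into a near and a far part [12].

**Lemma 7.** *Let $F:[0,1]^m\to\mathbb R^d$ be a $C^2$ map whose first and second partial derivatives have norms at most $L_1$ and $L_2$, respectively. Every group $C$ in the image of $F$ satisfies $\operatorname{box}(C)=O(L_1+L_2\gamma)$.*

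*Proof.* Let $T(x)=\int_{[0,1]^m}\big(F(y)+DF(y)(x-y)\big)\,dy$. This map is affine, and its partial derivatives have norm at most $L_1$. So the bounding box of its image has diagonal at most $mL_1$.

Let $H_i(z)$ be the Frobenius norm of the Hessian of $F_i$ at $z$. Then $\sum_iH_i(z)^2\le m^2L_2^2$. Taylor's formula gives
$$|F_i(x)-T_i(x)|\le\int_{[0,1]^m}\int_0^1s\,\|x-y\|^2\,H_i\big(x+s(y-x)\big)\,ds\,dy .$$
Substitute $z=x+s(y-x)$, and note that $s\ge\|x-z\|/\sqrt m$. The right-hand side is at most
$$\int_{[0,1]^m}H_i(z)\|x-z\|^2\int_{\|x-z\|/\sqrt m}^\infty s^{-m-1}\,ds\,dz=O\Big(\int_{[0,1]^m}H_i(z)\,\|x-z\|^{2-m}\,dz\Big).$$

Let $\varepsilon=d^{-1/m}$. The region $\|x-z\|\le\varepsilon$ contributes $O(L_2\varepsilon^2)$. By the Cauchy–Schwarz inequality, the rest contributes
$$O\Big(\|H_i\|_{L^2}\Big(\int_\varepsilon^{\sqrt m}t^{3-m}\,dt\Big)^{1/2}\Big)=O\big(\gamma\,\|H_i\|_{L^2}\big).$$
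Both bounds are uniform in $x$, and $\sum_i\|H_i\|_{L^2}^2\le m^2L_2^2$. Therefore
$$\Big(\sum_i\sup_x|F_i(x)-T_i(x)|^2\Big)^{1/2}=O\big(L_2\sqrt d\,\varepsilon^2+L_2\gamma\big)=O(L_2\gamma).$$
Adding twice this quantity to $mL_1$ bounds $\operatorname{box}(C)$. ∎

**Theorem 4.** *$\rho_{smooth}\in O\big(k^{1-1/m}+k^{1/2-1/m}\sqrt\gamma\big)$.*

*Proof.* The set $\mathcal X$ is $((3L^2)^m,m)$-homogeneous and has diameter $O(1)$. Let $r=OPT$. The preimage of each optimal cluster lies in a subcube of $[0,1]^m$ with side $\min\{1,2Lr\}$. Rescale this subcube to the unit cube and apply Lemma 7. It follows that every optimal cluster $C$ has $\operatorname{box}(C)=O(r+r^2\gamma)$.

*Case 1: $r\le(k\gamma)^{-1/2}$.* By Proposition 2,
$$OPT_{exp}/r=O\big(k^{1-1/m}(1+r\gamma)\big)=O\big(k^{1-1/m}+k^{1/2-1/m}\sqrt\gamma\big).$$

*Case 2: $(k\gamma)^{-1/2}<r\le\gamma^{-1/2}$.* We may assume that there are exactly $k$ nonempty optimal clusters. Proposition 1, applied to all of them, gives
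$$OPT_{exp}/r=O\big(1+r\gamma+k^{-1/m}/r\big)=O\big(\sqrt\gamma+k^{1/2-1/m}\sqrt\gamma\big).$$

*Case 3: $r>\gamma^{-1/2}$.* A single leaf gives $OPT_{exp}/r=O(\sqrt\gamma)$.

Finally, $\sqrt\gamma\le k^{1/2-1/m}\sqrt\gamma$ for $m\ge2$, and $\sqrt\gamma=O(1)$ for $m=1$. ∎
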